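# An inexact algorithm with proximal distances: two counterexamples and a short convergence proof under additional hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papa Quiroz, Mallma Ramirez and Oliveira [*RAIRO Oper. Res.* 52 (2018) 159–176] state that an inexact proximal algorithm with proximal distances converges to a solution of a pseudomonotone variational inequality. We show by two explicit examples that this theorem is false as stated. We then give a short proof of a corrected version. It keeps the original hypotheses, requires the mapping to have nonempty convex values on the feasible set, and requires one of the following: the induced distance is bounded along the iterates, an interior solution exists, or the feasible set is strictly convex. With nonempty convex values, we also show that a convergent sequence of iterates has a solution as its limit. Whether nonempty convex values alone restore convergence is left open.

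## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, open and convex, and let $T:\mathbb R^n\rightrightarrows\mathbb R^n$. The variational inequality problem (VIP) asks for $x^*\in\bar C$ and $u^*\in T(x^*)$ with
$$\langle u^*,x-x^*\rangle\ge0\qquad\forall x\in\bar C.\tag{1.1}$$
We write $\mathrm{SOL}(T,\bar C)$ for the set of such points $x^*$. Optimality conditions, complementarity problems and many equilibrium models take this form, see [7].

Interior proximal methods regularize (1.1) with a distance that keeps the iterates in $C$. The delicate step in their analysis is to prove that a cluster point is a solution. Auslender et al. [2] and Brito et al. [3] work with second order homogeneous distances. For Bregman distances, Burachik and Iusem [5] and Solodov and Svaiter [14] assume paramonotonicity, while Langenberg [10] studies pseudomonotone mappings. Burachik and Dutta [4] treat monotone problems without paramonotonicity.

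The work closest to our positive results is Langenberg [11]. Without the customary cutting plane property, he shows that a convergent Bregman proximal sequence has a solution as its limit, and he obtains convergence on feasible sets with a special nonlinear structure. More recently, Orabona [12] handled boundary cluster points of an optimistic entropic method for smooth convex-concave problems on simplices.

Papa Quiroz et al. [13] consider the iteration
$$u^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k,\qquad u^k\in T(x^k),$$
where $d$ is a proximal distance in the sense of Auslender and Teboulle [1]. Their main result, Theorem 4.4 of [13], asserts convergence to a solution for every pseudomonotone $T$, under the assumptions recalled in Section 3. Our aim was a simpler proof of that theorem at full strength. No such proof exists, because the statement is false. We prove the following instead.

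- Under all the hypotheses of that theorem, the exact iterates can be periodic (Example 4.1). They can also converge to a point which is not a solution, even when $T$ has nonempty values everywhere (Example 4.2). Both examples use a standard $\varphi$-divergence.
- If, in addition, $T$ has nonempty convex values on $\bar C$, the conclusion holds in each of these cases: the induced distance is bounded along the iterates, a solution lies in $C$, the boundary of $C$ contains no segment, or the iterates are known to converge (Theorem 4.6). Neither "nonempty" nor "convex" can be deleted from this theorem.

The proof treats both error criteria of [13] together and uses no lemma of that paper. Its main step is to solve (1.1) on the closed convex hull of the iterates. This selects one cluster point near which the sequence must stay for arbitrarily many consecutive steps.

Section 2 collects the basic results and Section 3 describes the method. Section 4 contains the counterexamples and the convergence proof. Section 5 states what remains open.

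## 2. Basic results

We write $G(T)$ for the graph of $T$ and $\mathrm{bd}(C)=\bar C\setminus C$. Recall that a convex combination of points of $\bar C$ lies in $C$ if it gives positive weight to a point of $C$. Recall also that a locally bounded mapping sends bounded sets to bounded sets.

**Definition 2.1.** The mapping $T$ is *pseudomonotone* if, for all $(x,u),(y,v)\in G(T)$,
$$\langle v,x-y\rangle\ge0\ \Longrightarrow\ \langle u,x-y\rangle\ge0.$$
It is *quasimonotone* if this implication holds whenever $\langle v,x-y\rangle>0$.

The next lemma is classical. Its proof uses Kakutani's theorem [8]: a set-valued mapping of a nonempty compact convex subset of a Euclidean space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

**Lemma 2.2.** *Let $T$ be locally bounded, with closed graph and with nonempty convex values on $\bar C$.*

*(a) For every nonempty compact convex $K\subset\bar C$ there are $z\in K$ and $w\in T(z)$ with $\langle w,x-z\rangle\ge0$ for all $x\in K$.*

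*(b) If $b\in\bar C\setminus\mathrm{SOL}(T,\bar C)$, there are $c\in C$, $\delta>0$ and a ball $U$ centered at $b$ such that $\langle u,c-x\rangle\le-2\delta$ for all $x\in U$ and $u\in T(x)$.*

*Proof.* (a) Let $B$ be a closed ball containing $T(K)$, and let $P_K$ be the projection onto $K$. Kakutani's theorem gives a fixed point $(z,w)$ of $(x,u)\mapsto\{P_K(x-u)\}\times T(x)$ on $K\times B$. The equation $z=P_K(z-w)$ is the required inequality.

(b) The compact convex set $T(b)$ is disjoint from the closed convex cone $Q=\{q:\langle q,x-b\rangle\ge0\ \forall x\in\bar C\}$. Strict separation gives $v$ with
$$\max_{u\in T(b)}\langle u,v\rangle<0\le\langle q,v\rangle\qquad\forall q\in Q.$$
By the bipolar theorem, $v$ is a limit of vectors $s(c-b)$ with $s>0$ and $c\in C$. Hence $\max_{u\in T(b)}\langle u,c-b\rangle=-3\delta$ for some $c\in C$ and $\delta>0$.

If no ball $U$ had the stated property, there would be $y^j\to b$ and $v^j\in T(y^j)$ with $\langle v^j,c-y^j\rangle>-2\delta$. A cluster point $u$ of the bounded sequence $\{v^j\}$ would lie in $T(b)$ and satisfy $\langle u,c-b\rangle\ge-2\delta$, a contradiction. ∎

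### 2.1. Proximal distances

The following notions come from [1]. We use the formulation and labels of [13].

**Definition 2.3.** A function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is a *proximal distance* for $C$ if, for each $y\in C$:

- $d(\cdot,y)$ is proper, lower semicontinuous, strictly convex, coercive, and continuously differentiable on $C$;
- its domain lies in $\bar C$, and the domain of its subdifferential is $C$;
- $d(y,y)=0$.

**Definition 2.4.** We write $(d,H)\in\mathcal F_+(\bar C)$ if $d$ is a proximal distance and the *induced distance* $H:\bar C\times C\to[0,+\infty)$ satisfies $H(a,a)=0$ for $a\in C$ and, for every $c\in\bar C$:

- **(Iii)** $\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)$ for all $a,b\in C$;
- **(Iiv)** $H(c,\cdot)$ has bounded sublevel sets;
- **(Ivi)** if $\{y^k\}\subset C$ is bounded and $H(c,y^k)\to0$, then $y^k\to c$;
- **(Ivii)** if $\{y^k\}\subset C$ and $y^k\to c$, then $H(c,y^k)\to0$.

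One of the error criteria involves a further property:

- **(Iix)** for each $c\in\bar C$ there are $\alpha,\beta>0$ with $H(c,y)+\beta\ge\alpha\|c-y\|$ for all $y\in C$.

## 3. Inexact proximal method

Fix $(d,H)\in\mathcal F_+(\bar C)$ and parameters $0<\lambda_k<\bar\lambda$. The algorithm of [13] is as follows.

**Initialization.** Choose $x^0\in C$.

**Main step.** Given $x^{k-1}$, find $x^k\in C$ and $u^k\in T(x^k)$ with
$$u^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k.\tag{3.1}$$

**Stop criterion.** Stop if $x^k=x^{k-1}$ or $0\in T(x^k)$.

As in [13], we study runs that do not stop. The following assumptions are in force from now on.

- **(H1)** The iterates exist for every $k$.
- **(H2)** $\mathrm{SOL}(T,\bar C)\ne\emptyset$.
- **(H3)** $T$ is locally bounded and $G(T)$ is closed.
- **(E)** $\sum_k\|e^k\|/\lambda_k<\infty$, and either $\sum_k|\langle e^k,x^k\rangle|/\lambda_k<\infty$ or (Iix) holds.

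The two alternatives in (E) go back to Eckstein [6] and to Kaplan and Tichatschke [9].

**Remark 3.1.** Theorem 4.4 of [13] asserts that, under exactly these assumptions, $\{x^k\}$ converges to a point of $\mathrm{SOL}(T,\bar C)$ whenever $T$ is pseudomonotone.

The next assumption is not made in [13]. We mention it whenever it is needed.

- **(H4)** $T(x)$ is nonempty and convex for every $x\in\bar C$.

## 4. Convergence results

We begin with two counterexamples to the assertion in Remark 3.1. In both, $C=\mathbb R^n_{++}$ and
$$d(x,y)=\sum_i\Big(y_i\log\frac{y_i}{x_i}+x_i-y_i\Big),\qquad H(c,y)=\sum_i\Big(c_i\log\frac{c_i}{y_i}+y_i-c_i\Big),$$
with $d=+\infty$ outside $C\times C$ and $0\log0=0$. Thus $d$ is the $\varphi$-divergence with $\varphi(t)=t-1-\log t$, and it satisfies Definition 2.3.

Property (Iii) follows from $1-t\le-\log t$:
$$\langle c-b,\nabla_1d(b,a)\rangle=\sum_i\Big[c_i\Big(1-\frac{a_i}{b_i}\Big)+a_i-b_i\Big]\le\sum_i\Big[c_i\log\frac{b_i}{a_i}+a_i-b_i\Big]=H(c,a)-H(c,b).$$
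If $c_i=0$, the $i$th term of $H(c,y)$ equals $y_i$. Otherwise it is continuous and nonnegative, vanishes only at $y_i=c_i$, and tends to $+\infty$ as $y_i\to0$ or $y_i\to\infty$. This gives (Iiv), (Ivi) and (Ivii), so $(d,H)\in\mathcal F_+(\bar C)$.

We take $\lambda_k=1$ and $e^k=0$. Then (E) holds and (3.1) becomes
$$u^k_i=\frac{x_i^{k-1}}{x_i^k}-1\qquad\text{for all }i.\tag{4.1}$$

**Example 4.1 (periodic iterates).** Let $n=5$ and $(a_0,\dots,a_4)=(243,9,1,3,9)$, with indices modulo $5$. Put
$$x^k=(a_k,a_{k+1},a_{k+2},a_{k+3},a_{k+4})$$
and define $u^k$ by (4.1). Set $T(x^k)=\{u^k\}$, $T(0)=\{0\}$, and $T(x)=\emptyset$ elsewhere. The graph is finite and $0$ is a solution, so (H1)–(H3) hold.

The numbers $a_j$ have sum $265$, and the ratios $a_{j-1}/a_j$ are $\frac1{27},27,9,\frac13,\frac13$. Hence $\langle u^k,x^k\rangle=0$ and
$$\langle u^k,x^{k+1}-x^k\rangle=\tfrac13+27+27+3+81-265<0,$$
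$$\langle u^k,x^{k+2}-x^k\rangle=\tfrac1{27}+81+81+81+3-265<0.$$

A failure of pseudomonotonicity requires $(x,u),(y,v)\in G(T)$ for which $\langle u,y-x\rangle$ and $\langle v,x-y\rangle$ are both nonnegative and not both zero. If one of the points is $0$, both numbers vanish. Any two distinct iterates can be written as $x^k,x^{k+m}$ with $m\in\{1,2\}$, and then one of the numbers is negative. So $T$ is pseudomonotone.

The sequence $\{x^k\}$ has period five and never meets the stop criterion. None of its points is a solution, since $x^k\in C$ and $u^k\ne0$.

**Example 4.2 (convergence to a nonsolution).** Let $n=4$, $p=(7,-\frac12,1,0)$, $q=(-\frac12,7,1,0)$ and $x^*=(0,0,0,1)$. Put
$$x^k=x^*+2^{-k}\cdot\begin{cases}(4,1,20,0),&k\text{ even},\\(1,4,20,0),&k\text{ odd}.\end{cases}$$
Then (4.1) holds with $u^k=p$ for odd $k$ and $u^k=q$ for even $k$.

Each of $2^k\langle p,x^k\rangle$ and $2^k\langle q,x^k\rangle$ alternates between $25$ and $47.5$. Since $47.5<2\cdot25$, both $\langle p,x^k\rangle$ and $\langle q,x^k\rangle$ decrease strictly to $0$. Linear interpolation therefore gives a continuous, strictly increasing $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$ and $\psi(\langle p,x^k\rangle)=\langle q,x^k\rangle$ for all $k$. Define
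$$f_p(x)=\psi(\langle p,x\rangle),\qquad f_q(x)=\langle q,x\rangle,\qquad f=\max\{f_p,f_q\},$$
$$T(x)=\{v\in\{p,q\}:f_v(x)=f(x)\}\quad(x\ne0),\qquad T(0)=\{p,q,\tfrac12(p+q)\}.$$
This mapping is bounded, has closed graph, and has nonempty values on $\mathbb R^n$. As $T(x^k)=\{p,q\}$, the sequence $\{x^k\}$ is a run of the algorithm that does not stop. The point $0$ is a solution because $\frac12(p+q)\ge0$.

For $(x,u)\in G(T)$ and $y\in\mathbb R^n$ we have
$$f(y)\le f(x)\Rightarrow\langle u,y-x\rangle\le0,\qquad f(y)<f(x)\Rightarrow\langle u,y-x\rangle<0.$$
For $u\in\{p,q\}$, this follows from $f_u(y)\le f(y)$ and $f_u(x)=f(x)$. For $u=\frac12(p+q)$ it follows by averaging. Now let $(y,v)\in G(T)$ satisfy $\langle v,x-y\rangle\ge0$. The second implication, applied at $(y,v)$, gives $f(y)\le f(x)$. The first then gives $\langle u,x-y\rangle\ge0$. So $T$ is pseudomonotone.

However, the limit $x^*$ is not a solution. Indeed $T(x^*)=\{p,q\}$ and each of these vectors has a negative coordinate, whereas (1.1) on the orthant forces $u^*\ge0$.

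The examples locate two gaps in the proof of Theorem 4.4 of [13]. That proof selects indices with $H(x,x^l)\ge H(x,x^{l-1})$ inside a prescribed convergent subsequence, and such indices need not exist (Example 4.1). It then extracts a limit $u^*$ which depends on the test point $x$, while (1.1) needs one vector for all $x$ (Example 4.2).

### 4.1. Pseudomonotone case

Define the affine functions
$$\ell_k(c)=\frac1{\lambda_k}\langle u^k-e^k,c-x^k\rangle,\qquad L_N=\sum_{k=1}^N\ell_k.$$
By (3.1) and (Iii), every $c\in\bar C$ satisfies
$$H(c,x^k)-H(c,x^{k-1})\le\ell_k(c).\tag{4.2}$$
Summing gives
$$L_N(c)\ge H(c,x^N)-H(c,x^0)\ge-H(c,x^0).\tag{4.3}$$
We use the sets
$$M=\{z\in\bar C:\langle u^k,x^k-z\rangle\ge0\ \ \forall k\ge1\},\qquad F=\{c\in\bar C:\sup_NL_N(c)<\infty\}.$$
If $T$ is pseudomonotone, then $\mathrm{SOL}(T,\bar C)\subset M$, so $M\neq\emptyset$. The first proposition is the usual quasi-Fejér argument, compare [6, 9, 13].

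**Proposition 4.3.** *Suppose that $M\ne\emptyset$. Then $\{x^k\}$ is bounded and $M\subset F$. If a cluster point of $\{x^k\}$ lies in $M$, the whole sequence converges to it.*

*Proof.* Let $z\in M$. Then $\ell_k(z)\le\varepsilon_k:=|\langle e^k,x^k-z\rangle|/\lambda_k$. We claim that $\sum_k\varepsilon_k<\infty$. This is immediate under the first alternative in (E).

Under (Iix), take $\alpha,\beta$ for the point $z$, and put $W_k=H(z,x^k)+\beta$ and $\eta_k=\|e^k\|/(\alpha\lambda_k)$. Then $\varepsilon_k\le\eta_kW_k$, so (4.2) gives $(1-\eta_k)W_k\le W_{k-1}$. Since $\sum_k\eta_k<\infty$, we have $W_k\le\exp(2\eta_k)W_{k-1}$ for large $k$. Hence $\{W_k\}$ is bounded and the claim follows.

Consequently $z\in F$ and
$$H(z,x^k)\le H(z,x^m)+\sum_{i>m}\varepsilon_i\qquad(k\ge m).$$
Taking $m=0$ and using (Iiv) shows that $\{x^k\}$ is bounded. If $z$ is a cluster point, (Ivii) makes the right side arbitrarily small for suitable $m$. Then $H(z,x^k)\to0$, and $x^k\to z$ by (Ivi). ∎

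**Proposition 4.4.** *Assume (H4) and let $b\in\bar C\setminus\mathrm{SOL}(T,\bar C)$. There are $c\in C$, $\delta>0$ and a ball $U$ centered at $b$ such that*
$$H(c,x^{k-1})\ge H(c,x^k)+\frac{\delta}{\lambda_k}\qquad\text{for all large }k\text{ with }x^k\in U.\tag{4.4}$$
*In particular, $\{x^k\}$ does not converge to $b$.*

*Proof.* Take $c,\delta,U$ from Lemma 2.2(b). By (E) and $\lambda_k<\bar\lambda$, we have $e^k\to0$. Hence $\ell_k(c)\le-\delta/\lambda_k$ for all large $k$ with $x^k\in U$, and (4.2) gives (4.4). If $x^k\to b$, the nonnegative numbers $H(c,x^k)$ would eventually decrease by at least $\delta/\bar\lambda$ at every step, which is impossible. ∎

The next proposition selects the cluster point to which (4.4) will be applied.

**Proposition 4.5.** *Let $T$ be pseudomonotone and assume (H4).*

*(a) If $M\cap C\ne\emptyset$, then $F=\bar C$ and $\{H(c,x^k)\}$ is bounded for every $c\in\bar C$.*

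*(b) If $M\cap C=\emptyset$, some $z\in M$ is a convex combination of cluster points of $\{x^k\}$.*

*In both cases $F$ contains a cluster point of $\{x^k\}$.*

*Proof.* Suppose that $z\in M$ is a convex combination $\sum_i\alpha_ib_i$ with $b_i\in\bar C$ and all $\alpha_i>0$. Since $L_N$ is affine, (4.3) gives
$$\alpha_jL_N(b_j)\le L_N(z)+\sum_{i\ne j}\alpha_iH(b_i,x^0).\tag{4.5}$$
As $z\in F$, every $b_j$ belongs to $F$.

(a) Let $z\in M\cap C$ and $c\in\bar C$. For small $t>0$, the point $c'=z+t(z-c)$ lies in $C$, and $z=(c'+tc)/(1+t)$. So $c\in F$ by (4.5), and $\{H(c,x^k)\}$ is bounded by (4.3). In particular, $F$ contains all the cluster points of the bounded sequence $\{x^k\}$.

(b) The iterates and their cluster points form a compact set, so its convex hull $K\subset\bar C$ is compact. Lemma 2.2(a) gives $z\in K$ and $w\in T(z)$ with $\langle w,x^k-z\rangle\ge0$ for all $k$. By pseudomonotonicity $z\in M$, and so $z\notin C$. Write $z$ as a convex combination of iterates and cluster points with positive weights. No iterate can occur, since the iterates lie in $C$. The cluster points that occur lie in $F$ by (4.5). ∎

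**Theorem 4.6.** *Let $T$ be pseudomonotone, $(d,H)\in\mathcal F_+(\bar C)$ and $0<\lambda_k<\bar\lambda$. Assume (H1)–(H4), (E), and one of the following conditions:*

*(i) $\{H(c,x^k)\}$ is bounded for every $c\in C$;*

*(ii) $\mathrm{SOL}(T,\bar C)\cap C\ne\emptyset$;*

*(iii) $\mathrm{bd}(C)$ contains no segment of positive length;*

*(iv) $\{x^k\}$ is convergent.*

*Then $\{x^k\}$ converges to a point of $\mathrm{SOL}(T,\bar C)$.*

*Proof.* Case (iv) follows from Proposition 4.4.

Assume (i), and let $b\in F$ be a cluster point given by Proposition 4.5. By Proposition 4.3 it suffices to show that $b$ is a solution. Suppose it is not, and take $c,\delta,U$ as in (4.4). Put $R=\sup_kH(c,x^k)<\infty$.

The numbers
$$s_k=\ell_k(b)+H(b,x^{k-1})-H(b,x^k)$$
are nonnegative by (4.2). Their partial sums are at most $\sup_NL_N(b)+H(b,x^0)<\infty$, so $s_k\to0$.

Let $x^{k_j}\to b$. By (4.4), $1/\lambda_{k_j}\le R/\delta$ for large $j$. Since $\{u^k-e^k\}$ is bounded, it follows that $\ell_{k_j}(b)\to0$. With (Ivii) we obtain
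$$H(b,x^{k_j-1})=s_{k_j}-\ell_{k_j}(b)+H(b,x^{k_j})\to0,$$
so $x^{k_j-1}\to b$ by (Ivi).

Repeating the argument gives $x^{k_j-i}\to b$ for every fixed $i$. Thus, for any $m\geq 1$ and all large $j$, inequality (4.4) applies at $k=k_j,k_j-1,\dots,k_j-m+1$. Adding these inequalities yields
$$R\ge H(c,x^{k_j-m})\ge m\delta/\bar\lambda.$$
This is false for large $m$, which proves case (i).

If $M\cap C\ne\emptyset$, then (i) holds by Proposition 4.5(a). This settles case (ii), and allows us to assume $M\cap C=\emptyset$ in case (iii). Then the point $z$ of Proposition 4.5(b) lies in $\mathrm{bd}(C)$, so by (iii) it is an extreme point of $\bar C$. Being a convex combination of cluster points, it is itself a cluster point. By Proposition 4.3 the sequence converges, and case (iv) applies. ∎

**Remark 4.7.** Condition (i) is automatic when each $H(c,\cdot)$ is bounded on bounded subsets of $C$. This covers the second order homogeneous distances of [1, 2] whose induced distance is a multiple of $\|x-y\|^2$, including the logarithmic-quadratic distance. For these distances, (H4) is the only hypothesis added to those of [13]. Conditions (ii)–(iv) place no further restriction on $(d,H)$.

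Example 4.1 satisfies (i) and every other hypothesis except nonemptiness of the values. Example 4.2 satisfies (iv) and every other hypothesis except convexity of the values.

**Remark 4.8.** The familiar argument based on the cutting plane property (compare [5, 10, 11, 14]) also fits this setting, and it needs neither (H4) nor (i)–(iv). Let $T$ be pseudomonotone, and suppose that some solution $\bar x$ satisfies
$$x\in\bar C,\quad u\in T(x),\quad\langle u,\bar x-x\rangle\ge0\quad\Longrightarrow\quad x\in\mathrm{SOL}(T,\bar C).$$
With $\varepsilon_k$ as in Proposition 4.3 for $z=\bar x$, inequality (4.3) gives
$$\sum_k\frac1{\lambda_k}\langle u^k,x^k-\bar x\rangle\le H(\bar x,x^0)+\sum_k\varepsilon_k<\infty.$$
The terms are nonnegative and $\lambda_k<\bar\lambda$, so $\langle u^k,x^k-\bar x\rangle\to0$. By (H3), the sequence $\{(x^k,u^k)\}$ has a cluster point $(b,u)\in G(T)$, and $\langle u,\bar x-b\rangle=0$. Hence $b$ is a solution, and $x^k\to b$ by Proposition 4.3.

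### 4.2. Quasimonotone case

Let $\mathrm{SOL}^*(T,\bar C)$ be the set of points which satisfy (1.1) with some $u^*\ne0$. Theorem 4.10(a) of [13] asserts that every cluster point is a solution when $T$ is quasimonotone and this set is nonempty. Example 4.2 disproves this too: its mapping is pseudomonotone, hence quasimonotone, and $0\in\mathrm{SOL}^*(T,\bar C)$. The following statement, which contains part (b) of that theorem with $\mathrm{SOL}^*$ understood as above, remains true.

**Corollary 4.9.** *Let $T$ be quasimonotone with $\mathrm{SOL}^*(T,\bar C)\ne\emptyset$, and assume (H1), (H3) and (E). Then $\{x^k\}$ is bounded, and it converges if it has a cluster point in $\mathrm{SOL}^*(T,\bar C)$. If (H4) holds and $\{x^k\}$ converges, its limit is a solution.*

*Proof.* Let $z$ satisfy (1.1) with $w\in T(z)$, $w\ne0$. A nonzero linear function has no minimizer in the open set $C$, so $\langle w,x^k-z\rangle>0$ for all $k$. Quasimonotonicity gives $z\in M$. Now apply Propositions 4.3 and 4.4. ∎

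## 5. Conclusions and future work

Theorems 4.4 and 4.10(a) of [13] fail as stated, even for exact iterations with a constant parameter. Theorem 4.6 recovers the pseudomonotone conclusion under (H4) and any one of (i)–(iv).

We have neither proved nor disproved that adding (H4) alone is enough. By Theorem 4.6, a counterexample would need a nonconvergent sequence, an induced distance unbounded along it, a feasible set whose boundary contains a segment, and no interior solution. Entropic distances on the orthant are the natural case to examine next. The boundary argument of [12] may be useful there.
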